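# Maximum Risk Minimization by Partial Regret: Instance Optimality up to a Fast-Rate Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from $K$ environments, maximum risk minimization (MaxRM) seeks a predictor whose largest risk is as small as possible. We ask how accurately this can be done for a given collection of distributions, rather than in the worst case. We work with a compact convex class of bounded predictors, a bounded, Lipschitz and strongly convex loss, and a failure probability below $K^{-2}$. The risk can be the expected loss, the negative reward or the regret.

We characterize the finite-sample local minimax excess risk at every instance, up to constant factors and a second-order term. It is the optimal value of a criterion that we call the partial regret, which interpolates between the chosen risk and the regret. One algorithm, which solves $O(K\log n)$ ordinary MaxRM problems, attains this benchmark at all instances. It loses constant factors in the risk and the sample size, and an additive term equal to the fast rate of learning in a single environment. We need no assumption on covariate shift, model specification or uniqueness of the least favorable mixture. For forests of trees of bounded size, we deduce exactly when the rate $n^{-1/2}$ can be beaten. We also give an instance where empirical MaxRM has excess risk of order $n^{-1/2}$, while that of our algorithm is $O(n^{-1})$.

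## 1 Introduction

Suppose that a response $Y$ is to be predicted from covariates $X\in\mathbb R^p$, and that the data come from $K$ environments with distributions $P_1,\dots,P_K$. Writing $R_k$ for the risk in environment $k$, the goal of MaxRM is to solve

$$
V:=\min_{f\in\mathcal F}\max_{k\le K}R_k(f). \tag{1}
$$

This objective underlies maximin regression (Meinshausen and Bühlmann, 2015), group distributionally robust optimization (Sagawa et al., 2020) and minimax regret learning (Agarwal and Zhang, 2022; Mo et al., 2024).

Freni et al. (2025) develop random forests for (1), using the mean squared error (MSE), the negative reward or the regret as the risk. They prove that the leaf values on a fixed partition are consistent. They also observe that the three risks differ only by environment-specific constants, that one noisy environment can dominate the maximum, and that little seems to be lost when the environments coincide. These observations raise two questions. How does the difficulty of (1) depend on the environments at hand? And which constants should be subtracted from the empirical risks?

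Most finite-sample theory concerns the worst case. Uniform convergence gives upper bounds in terms of the complexity of $\mathcal F$ (Mohri et al., 2019). Worst-case sample complexities are known in several models of multi-distribution learning (Haghtalab et al., 2022; Soma et al., 2022; Hanashiro et al., 2026). Agarwal and Zhang (2022) obtain fast rates for the regret when its optimal value is small, and they show that such rates can fail for the maximum expected loss.

Other bounds improve when there are gaps between risks (Hanashiro and Jaillet, 2023; Nguyen et al., 2024). The lower bound of Nguyen et al. holds for some instance with the given gap parameters, so it does not determine the difficulty of a particular instance. Shapiro (2008) studies the asymptotics of the empirical version of (1) at a fixed distribution.

In this work, we answer both questions in finite samples. We assume a compact convex class and a bounded, Lipschitz and strongly convex loss (Setting 1).

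- For failure probabilities below $K^{-2}$, Theorem 4 gives matching upper and lower bounds on the local minimax excess risk at every instance, up to constant factors and a second-order term.
- Theorem 5 and Corollary 6 show that one algorithm attains this benchmark without knowing the instance. It uses a constant factor more data and pays an additive fast-rate term. Its only tuning parameter is the confidence level.
- Section 5 identifies the instances at which rates faster than $n^{-1/2}$ are possible, and shows that empirical MaxRM can miss them.

The results cover ties between environments, redundant or nearly identical environments, non-unique oracle predictors, unequal sample sizes and arbitrary $K$. To our knowledge, no finite-sample characterization of this generality was available.

We use several known ideas. Local benchmarks go back to Donoho and Liu (1991), and were developed by Cai and Low (2015) and Zhu et al. (2016). Dang et al. (2023) also compare estimators up to a constant factor in sample size. The identity in Proposition 2 is the reduction of Averbakh (2000) for minimax objectives with interval uncertainty. Variance-dependent widths appear in Maurer and Pontil (2009). The use of convex combinations to gain a negative quadratic term is familiar from aggregation (Audibert, 2007; Liang et al., 2015).

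### 1.1 Notation

We write $\mathbb E_k$ for expectation under $P_k$, and $\|f\|_k^2:=\mathbb E_k f(X)^2$. The probability simplex in $\mathbb R^K$ is $\Delta_K$. Products, absolute values and inequalities of vectors are understood coordinatewise, and $\bar t:=\max_k t_k$.

A *profile* is a tuple $R=(R_1,\dots,R_K)$ of bounded functions on $\mathcal F$. Its value, and the excess risk of $f$, are

$$
V(R):=\inf_{g\in\mathcal F}\max_kR_k(g),\qquad \operatorname{Exc}(f;R):=\max_kR_k(f)-V(R).
$$

For $h\in\mathbb R^K$, the profile $R+h$ has components $R_k+h_k$. The letter $C$ denotes constants that may change between occurrences and depend only on the constant $L$ below.

## 2 Maximum risk minimization

**Setting 1.** An *instance* is a tuple $P=(P_1,\dots,P_K)$ of distributions of $(X,Y)$, with $K\ge2$. We observe independent i.i.d. samples from these distributions.

1. The loss $\ell(y,a)$, defined for $a\in[-1,1]$, takes values in $[0,L]$ and is $L$-Lipschitz in $a$. The map $a\mapsto\ell(y,a)-a^2$ is convex.
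2. The class $\mathcal F$ is a convex set of measurable functions $\mathbb R^p\to[-1,1]$. It is sequentially compact under pointwise convergence.

Estimators take values in $\mathcal F$ and may be randomized. We take suprema and selected minimizers to be measurable.

The squared loss with $|Y|\le1$ satisfies the first condition with $L=4$. After rescaling, the binary cross-entropy with bounded logits satisfies it too, for a suitable $L$. Compactness ensures that the minima below are attained.

### 2.1 Choice of the risk

Let $g_k$ minimize $\mathbb E_k\ell(Y,g(X))$ over $\mathcal F$. Define $\ell_{k,f}(x,y)$ as $\ell(y,f(x))$ minus a reference loss. The reference is $0$ for the expected loss (the MSE, if $\ell$ is the squared loss), $\ell(y,0)$ for the negative reward, and $\ell(y,g_k(x))$ for the regret. We fix any one of these choices and put

$$
R_k(f):=\mathbb E_k\ell_{k,f},\qquad \sigma_k(f)^2:=\operatorname{Var}_k(\ell_{k,f}).
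$$

We write $R^P$ when the instance needs to be shown. We let $f^*$ denote a solution of (1), and $V^{\rm Reg}$ the value of (1) for the regret.

For every instance, including an empirical one, and all $f,g\in\mathcal F$ and $\lambda\in[0,1]$,

$$
R_k((1-\lambda)f+\lambda g)\le(1-\lambda)R_k(f)+\lambda R_k(g)-\lambda(1-\lambda)\|f-g\|_k^2, \tag{2}
$$

$$
\sigma_k(f)\le L,\qquad|\sigma_k(f)-\sigma_k(g)|\le L\|f-g\|_k. \tag{3}
$$

### 2.2 Complexity of the class

Let $X_1,\dots,X_{n_k}$ be covariates from environment $k$, and let $\epsilon_i$ be independent random signs. We let $\delta_k>0$ be any number such that, for all $g\in\mathcal F$,

$$
\mathbb E\sup_{f\in\mathcal F:\ \|f-g\|_k\le\delta_k}\Big|\frac1{n_k}\sum_i\epsilon_i(f-g)(X_i)\Big|\le\delta_k^2. \tag{4}
$$

Thus $\delta_k^2$ is the usual fast rate for one environment (Bartlett et al., 2005). If we fit the leaf values of fixed partitions with $T$ leaves in total, the Cauchy–Schwarz inequality allows $\delta_k^2=T/n_k$.

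We can also let the partitions vary. Let $\mathcal F$ be the pointwise closure of all convex combinations of trees with at most $T$ leaves and values in $[-1,1]$. Each such $f$ satisfies $|f(x)-f(x')|\le\sum_j|v_j(x_j)-v_j(x_j')|$ for some nondecreasing $v_j:\mathbb R\to[0,2T]$. Helly's selection theorem and a diagonal argument therefore give compactness. The uniform entropy of this class is $O(\varepsilon^{-\beta})$ for some $\beta<2$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). For fixed $p$ and $T$, the local maximal inequality of van der Vaart and Wellner (2011) then allows

$$
\delta_k^2=O\big(n_k^{-2/(2+\beta)}\big)=o\big(n_k^{-1/2}\big).
$$

### 2.3 The local benchmark

Fix a failure probability $\alpha$ and sample sizes $m=(m_1,\dots,m_K)$, and put

$$
s_k:=\sqrt{\frac{\log(1/\alpha)}{80\,m_k}}. \tag{5}
$$

Let $\mathcal N_s(P)$ be the set of instances $P'$ such that, for each $k$,

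$$
dP_k'=(1+\psi_k)\,dP_k,\qquad|\psi_k|\le\tfrac12,\qquad\mathbb E_k\psi_k^2\le s_k^2.
$$

The *local minimax excess risk* $M_\alpha(P,m)$ is the infimum of all $\varepsilon\ge0$ for which some estimator $\tilde f$, using $m_k$ observations from environment $k$, satisfies

$$
\mathbb P_{P'}\big(\operatorname{Exc}(\tilde f;R^{P'})>\varepsilon\big)\le\alpha\qquad\text{for all }P'\in\mathcal N_s(P).
$$

This estimator may be designed with full knowledge of $P$. It only has to tolerate perturbations on the scale of the sampling error.

## 3 Partial regret

### 3.1 Choosing the constants

For widths $w\in[0,\infty)^K$, define

$$
c_k(w):=\min_{g\in\mathcal F}\max\Big\{R_k(g),\ \max_{l\ne k}\big(R_l(g)-w_k-w_l\big)\Big\}. \tag{6}
$$

We call $R_k(f)-c_k(w)$ the *partial regret* of $f$ in environment $k$. At $w=0$, all $c_k$ equal $V$, and minimizing the maximum partial regret is problem (1). For large widths, $c_k=\min_gR_k(g)$, and the partial regret is the regret.

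We choose widths proportional to the standard deviation of the loss. For $t\in(0,\infty)^K$, let

$$
J_t(f):=\max_k\big\{R_k(f)-c_k(t\sigma(f))\big\},\qquad\omega_P(t):=\min_{f\in\mathcal F}J_t(f). \tag{7}
$$

The function $\omega_P$ is nondecreasing in $t$.

**Proposition 2 (Partial regret as protection against shifted risks).** *For all $w\ge0$ and $f\in\mathcal F$,*

$$
c_k(w)=\min_{|h|\le w}\{V(R+h)-h_k\},\qquad\max_k\{R_k(f)-c_k(w)\}=\max_{|h|\le w}\operatorname{Exc}(f;R+h).
$$

*Moreover, $0\le\omega_P(t)\le\min\{2\max_kt_k\sigma_k(f^*),\,V^{\rm Reg}\}$.*

The proof is in Appendix A.2.

### 3.2 The algorithm

Suppose that environment $k$ provides $2n_k$ observations. Put

$$
n:=\sum_kn_k,\qquad\gamma:=\log(36K/\alpha),\qquad t_k:=\sqrt{2\gamma/n_k}.
$$

Split each sample into two halves. This gives two empirical instances. On each of them, start from any $f_0\in\mathcal F$ and repeat the following steps $\lceil8\log n\rceil$ times, using empirical risks and standard deviations.

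1. Set $w=t\sigma(f_i)$ and compute $c_1(w),\dots,c_K(w)$.
2. Find a minimizer $f_i'$ of $\max_k\{R_k(f)-c_k(w)\}$ over $\mathcal F$.
3. Set $f_{i+1}=(f_i+f_i')/2$.

Let $\hat f^{(1)}$ and $\hat f^{(2)}$ be the two final iterates. The output is

$$
\hat f:=\tfrac12\big(\hat f^{(1)}+\hat f^{(2)}\big).
$$

Each round solves $K+1$ MaxRM problems whose risks are shifted by constants. For the squared loss and fixed partitions, these are second-order cone programs of the kind solved by Freni et al. (2025). The criterion $J_t$ need not be convex, but the iteration minimizes it approximately.

**Proposition 3 (Convergence of the iteration).** *If steps 1–3 are run on any instance $P$, then*

$$
J_t(f_i)\le3\,\omega_P(t)+L(7/8)^i+C\bar t^{\,2}.
$$

The proof is in Appendix A.3.

## 4 Instance optimality

We first show that $\omega_P$ measures the difficulty of the instance.

**Theorem 4 (Local minimax excess risk).** *Assume Setting 1, let $0<\alpha<K^{-2}$, and define $s$ by (5). The following hold for each of the three risks, every instance $P$ and all sample sizes $m$.*

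*(i) We have*

$$
\tfrac12\,\omega_P(s)-C\bar s^{\,2}\ \le\ M_\alpha(P,m)\ \le\ \tfrac87\,\omega_P(s)+C\bar s^{\,2}.
$$

*(ii) Suppose that the $m_k$ are equal and that $\sigma_k(g)\ge\kappa>0$ for all $k$ and $g\in\mathcal F$. Restrict $\mathcal N_s(P)$ to the instances that differ from $P$ in at most one environment. The resulting local minimax excess risk is at least $\frac12\omega_P(\kappa s/(2L))-C\bar s^{\,2}$.*

The proof is in Appendix A.4. The full neighborhood is infinite-dimensional, and for large $K$ it contains instances that are easy to tell apart. The lower bound shows that $K$ particular instances already account for its difficulty.

The upper bound in Theorem 4 uses knowledge of $P$. The next result does not.

**Theorem 5 (Guarantee for the algorithm).** *Assume Setting 1, let $\alpha\in(0,1)$, and put $\rho:=\max_k(\delta_k^2+\gamma/n_k)$. Let $\hat J^{(j)}$ be the criterion $J_t$ of the $j$-th empirical instance. For each of the three risks and every instance $P$, with probability at least $1-\alpha$,*

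$$
\operatorname{Exc}(\hat f;R)\ \le\ \hat J^{(1)}(\hat f^{(1)})+\hat J^{(2)}(\hat f^{(2)})+C\rho\ \le\ 7\,\omega_P(2t)+C\rho.
$$

The proof is in Appendix A.5. The widths contain no complexity term, which is possible because of the final averaging. Either fit may overfit an environment by more than the width. The surplus is bounded by the squared distance between the two independent fits in that environment, and averaging gains this amount back through (2).

**Corollary 6 (Instance optimality).** *Assume Setting 1, let $0<\alpha<K^{-2}$, and run the algorithm with $n_k=3200\,m_k$. For each of the three risks and every instance $P$, with probability at least $1-\alpha$,*

$$
\operatorname{Exc}(\hat f;R)\le14\,M_\alpha(P,m)+C\rho.
$$

Indeed, $\gamma\le5\log(1/\alpha)$, so $2t\le s$ and $\bar s^{\,2}\le C\rho$. The corollary then follows from Theorems 4 and 5. We have not optimized the numerical constants.

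Some complexity term is unavoidable. When the environments coincide, $\omega_P=0$, but their common predictor still has to be estimated.

## 5 Easy and hard instances

Let $G(q):=\min_f\sum_kq_kR_k(f)$ for $q\in\Delta_K$. By the minimax theorem, $V=\max_qG(q)$. Define the least favorable mixtures, and the environments that they use, by

$$
\mathcal Q:=\{q\in\Delta_K:G(q)=V\},\qquad S:=\{k:q_k>0\text{ for some }q\in\mathcal Q\}.
$$

**Theorem 7 (First-order behavior).** *Assume Setting 1 and fix $P$. Let $\tau\to0$ and $t_k/\tau\to a_k\in(0,\infty)$, and put $v_k:=a_k\sigma_k(f^*)$.*

*(i) We have*

$$
\frac{\omega_P(t)}{\tau}\ \to\ \Lambda(v):=\max_{q\in\mathcal Q}\sum_kq_k\min_{q'\in\mathcal Q}\sum_{l\ne k}q_l'(v_k+v_l).
$$

*If $\mathcal Q=\{q\}$, then $\Lambda(v)=2\sum_kq_k(1-q_k)v_k$.*

*(ii) Suppose that $\sigma_k(f^*)>0$ for all $k\in S$. Then $\Lambda(v)=0$ if and only if $f^*$ minimizes $R_k$ for every $k\in S$.*

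*(iii) Consider the squared loss and a fixed partition with leaf values in $[-1,1]$. Suppose that $f^*$ has leaf values in $(-1,1)$ and minimizes $R_k$ for every $k\in S$. Then $\omega_P(t)=O(\tau^2)$.*

To interpret this, fix $\alpha<K^{-2}$ and let the sample sizes grow proportionally. Take either of the tree-based classes in Section 2.2. If $\Lambda>0$, the local minimax excess risk has exact order $n^{-1/2}$, and the algorithm attains it. If $\Lambda=0$, the bound for the algorithm is $o(n^{-1/2})$, and under (iii) it is $O(n^{-1})$. With nondegenerate losses, the slow rate thus arises exactly when a binding environment would prefer a different predictor.

The limit in Theorem 7 does not describe environments whose differences are comparable to the sampling error. The finite-sample quantity $\omega_P$ does.

**Proposition 8 (Nearly identical environments).** *Consider the MSE in Setting 1. Suppose that the environments have the same covariate distribution and noise variance, and that their regression functions lie in $\mathcal F$. If $\sigma_k(g)\ge\kappa$ for all $k$ and $g$, and all $t_k$ are equal, then*

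$$
\min\{V^{\rm Reg},\kappa\bar t/2\}\le\omega_P(t)\le\min\{V^{\rm Reg},2L\bar t\}.
$$

Finally, the constants subtracted from the risks must depend on the data. The following result covers empirical MaxRM and adjustments that depend only on sample sizes, such as those of Sagawa et al. (2020).

**Proposition 9 (Deterministic adjustments are not instance optimal).** *Consider the MSE and constant predictors in $[-1,1]$. In one environment, let $Y$ equal $-1,0,1$ with probabilities $1/8,3/4,1/8$. In the other, let $Y=1/2$. Draw an even number $N$ of observations from each. There is a $c>0$ such that the following hold for all large $N$.*

*(i) For any deterministic $b_1,b_2$, one of the two labelings of the environments has this property: with probability at least $1/10$, the minimizer of $\max_k\{\hat R_k(f)+b_k\}$ has excess risk at least $c/\sqrt N$.*

*(ii) For both labelings, the algorithm with $\alpha=1/16$ has excess risk at most $C/N$ with probability at least $15/16$.*

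The results of this section are proved in Appendices A.6–A.8.

## 6 Summary and future work

For compact convex classes and bounded, Lipschitz, strongly convex losses, the partial regret determines how accurately the maximum risk can be minimized at high confidence. Minimizing it on two half-samples and averaging the fits is optimal at every instance, up to constant factors and a single-environment fast rate.

Several questions remain. Our lower bound requires $\alpha<K^{-2}$, and we do not characterize larger failure probabilities. We do not claim that the remainder $\rho$ is optimal at each instance, since similar environments can share information. Our guarantees for trees concern fixed partitions or optimization over a whole class of forests, and do not cover greedy partitioning on the same data. We have not evaluated the algorithm empirically.

## Appendix A. Proofs

### A.1 Additional results

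In this subsection, $R$ is the risk profile of an instance, so it satisfies (2).

**Lemma 10 (Quadratic perturbations).** *Let $f\in\mathcal F$, $h\in\mathbb R^K$ and $\tau\ge0$. Let $R'$ be a profile such that*

$$
|R_k'(g)-R_k(g)-h_k|\le\tfrac18\|g-f\|_k^2+\tau\qquad\text{for all }k\text{ and }g\in\mathcal F.
$$

*With $e:=\operatorname{Exc}(f;R+h)$, we have*

$$
V(R')\le V(R+h)+e/8+\tau,\qquad\operatorname{Exc}(f;R')\le\tfrac87e+2\tau.
$$

*Proof.* Since $R+h$ also satisfies (2), we may take $h=0$. For $g\in\mathcal F$, put $u=(7g+f)/8$ and $D_k=\|g-f\|_k^2$. By (2),

$$
R_k(u)\le\tfrac78\big(R_k(g)-D_k/8\big)+\tfrac18\big(V(R)+e\big). \tag{8}
$$

Let $g$ attain $V(R)$. We have $R_k'(u)\le R_k(u)+\frac18(\frac78)^2D_k+\tau$, so (8) gives the first claim.

For arbitrary $g$, we have $R_k(g)-D_k/8\le R_k'(g)+\tau$. Maximizing (8) over $k$ and taking the infimum over $g$ gives

$$
V(R)\le\tfrac78\big(V(R')+\tau\big)+\tfrac18\big(V(R)+e\big).
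$$

Thus $V(R')\ge V(R)-e/7-\tau$. Since $\max_kR_k'(f)\le V(R)+e+\tau$, the second claim follows. ∎

**Lemma 11 (Slack allows larger shifts).** *Let $u\in\mathcal F$, $h,h'\in\mathbb R^K$, $D\in[0,\infty)^K$, $B\in\mathbb R$ and $\tau\ge0$. Suppose that, for all $k$,*

$$
R_k(u)+h_k+D_k/8\le V(R+h)+B,\qquad|h_k'-h_k|\le D_k/64+\tau.
$$

*Then $\operatorname{Exc}(u;R+h')\le\frac98B+2\tau$.*

*Proof.* Let $g$ attain $V(R+h')$, and put $z=(8g+u)/9$. By convexity,

$$
9\big(R_k(z)+h_k\big)\le8\big(V(R+h')+D_k/64+\tau\big)+V(R+h)+B-D_k/8.
$$

The terms in $D_k$ cancel. Maximizing over $k$ gives $V(R+h)\le V(R+h')+B/8+\tau$. The assumptions also give $R_k(u)+h_k'\le V(R+h)+B+\tau$. Together these prove the lemma. ∎

For the next lemma, hats denote quantities computed from one half-sample. We write $\|\cdot\|_{k,n}$ for the empirical norm and $\xi_k:=\hat R_k-R_k$.

**Lemma 12 (Concentration around a fixed predictor).** *Fix $k$ and $g\in\mathcal F$. With probability at least $1-6e^{-\gamma}$, for all $f\in\mathcal F$,*

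$$
|\xi_k(f)-\xi_k(g)|+\big|\|f-g\|_{k,n}^2-\|f-g\|_k^2\big|\le\tfrac18\|f-g\|_k^2+C\rho, \tag{9}
$$

*and*

$$
|\xi_k(g)|\le t_k\sigma_k(g)+C\rho,\qquad t_k|\hat\sigma_k(g)-\sigma_k(g)|\le C\rho. \tag{10}
$$

*Proof.* The proof of (9) is a standard localization argument. The reference loss cancels in (9). Let $U(r)$ be the supremum of its left-hand side over $\|f-g\|_k\le r$.

The set $\mathcal F-g$ is star-shaped. So for $r\ge\delta_k$, the Rademacher average in (4) at radius $r$ is at most $r\delta_k$. Both $\ell_{k,f}-\ell_{k,g}$ and $(f-g)^2$ are $C$-Lipschitz functions of $f-g$ that vanish at zero. Symmetrization and contraction therefore give $\mathbb EU(r)\le Cr\delta_k$.

We use Talagrand's inequality in the following form. For functions bounded by $b$ with variances at most $v^2$, the largest deviation of an $N$-sample mean is, with probability at least $1-e^{-x}$, at most twice its expectation plus a universal multiple of $v\sqrt{x/N}+bx/N$ (see Bartlett et al., 2005). Applied to the two classes, it gives, with probability at least $1-2e^{-x}$,

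$$
U(r)\le C\big(r\delta_k+r\sqrt{x/n_k}+x/n_k\big).
$$

Take $r_j=2^jA\sqrt\rho$ and $x_j=4^{j+1}\gamma$ for $j\ge0$. If $A\ge1$ is large enough in terms of $L$, the right-hand side is at most $r_j^2/32$. The failure probabilities sum to at most $e^{-\gamma}$. For a given $f$, the smallest $j$ with $\|f-g\|_k\le r_j$ satisfies $r_j^2\le4\|f-g\|_k^2+A^2\rho$. This proves (9).

For (10), suppose first that the empirical quantities use the population reference loss. Put $W=\ell_{k,g}-R_k(g)$ and $\sigma=\sigma_k(g)$. Then $|W|\le2L$ and $\operatorname{Var}(W^2)\le4L^2\sigma^2$. By Bernstein's inequality, with probability at least $1-4e^{-\gamma}$,

$$
|\hat{\mathbb E}W|\le t_k\sigma+Ct_k^2,\qquad|\hat{\mathbb E}W^2-\sigma^2|\le2Lt_k\sigma+Ct_k^2.
$$

The second bound implies $|(\hat{\mathbb E}W^2)^{1/2}-\sigma|\le Ct_k$. Also, $\hat\sigma_k(g)$ differs from $(\hat{\mathbb E}W^2)^{1/2}$ by at most $|\hat{\mathbb E}W|$. Hence $|\hat\sigma_k(g)-\sigma|\le Ct_k$ if $t_k\le1$, and this bound is trivial if $t_k>1$. This gives (10).

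For the regret, the reference $g_k$ is actually replaced by the empirical minimizer $\hat g_k$. This increases $\hat R_k$ by a constant $r\ge0$. Applying (2) at a minimizer and letting $\lambda\to0$ gives

$$
R_k(\hat g_k)\ge\|\hat g_k-g_k\|_k^2,\qquad r\ge\|\hat g_k-g_k\|_{k,n}^2.
$$

Now use (9) with center $g_k$, at a further cost of $e^{-\gamma}$ in probability. It yields

$$
r=-R_k(\hat g_k)+\xi_k(g_k)-\xi_k(\hat g_k)\le C\rho.
$$

The replacement changes $t_k\hat\sigma_k(g)$ by at most $Lt_k\sqrt r\le C\rho$. So (10) remains valid. ∎

### A.2 Proof of Proposition 2

We have

$$
V(R+h)-h_k=\min_g\max\Big\{R_k(g),\ \max_{l\ne k}\big(R_l(g)+h_l-h_k\big)\Big\}.
$$

Over $|h|\le w$, this is minimized by the vector $h^{(k)}$ given by

$$
h^{(k)}_k=w_k,\qquad h^{(k)}_l=-w_l\quad(l\ne k). \tag{11}
$$

This proves the first identity. The second follows by exchanging the maxima over $k$ and $h$. Finally, (6) gives

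$$
\max\Big\{V-2\bar w,\ \min_gR_k(g)\Big\}\le c_k(w)\le V. \tag{12}
$$

The upper bound in (12) shows that $J_t(f)\ge\operatorname{Exc}(f;R)\ge0$. The lower bound gives the remaining claim, on evaluating $J_t$ at $f^*$ and at a minimizer of the maximum regret. ∎

### A.3 Proof of Proposition 3

We first record a consequence of Lemma 11. Let $f,f'\in\mathcal F$, and put $u=(f+f')/2$, $D_k=\|f-f'\|_k^2$ and $w=t\sigma(f)$. Then

$$
R_k(u)+D_k/8\le c_k(w)+B\ \text{ for all }k\quad\Longrightarrow\quad J_t(u)\le\tfrac98B+C\bar t^{\,2}. \tag{13}
$$

To see this, take $|h'|\le t\sigma(u)$ and let $h$ be its coordinatewise projection onto $\{|h|\le w\}$. By (3),

$$
|h_k'-h_k|\le Lt_k\sqrt{D_k}\le D_k/64+16L^2t_k^2. \tag{14}
$$

Proposition 2 gives $c_k(w)+h_k\le V(R+h)$, so Lemma 11 applies. Maximizing its conclusion over $h'$ proves (13).

Now put $w=t\sigma(f_i)$, and let $\nu$ be the optimal value in step 2. By (2) and (13),

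$$
J_t(f_{i+1})\le\tfrac9{16}\big(J_t(f_i)+\nu\big)+C\bar t^{\,2}. \tag{15}
$$

To bound $\nu$, let $f^\circ$ minimize $J_t$, and write $\omega=\omega_P(t)$. Put $u=(f_i+f^\circ)/2$ and $D_k=\|f_i-f^\circ\|_k^2$. Fix $|h|\le w$, and let $h^\circ$ be its projection onto $\{|h^\circ|\le t\sigma(f^\circ)\}$. As in (14), $|h_k-h_k^\circ|\le D_k/64+C\bar t^{\,2}$. Define

$$
H:=\tfrac12\big(V(R+h)+J_t(f_i)+V(R+h^\circ)+\omega\big).
$$

By Proposition 2 and (2), $R_k(u)+(h_k+h_k^\circ)/2\le H-D_k/4$. Therefore

$$
R_k(u)+\max\{h_k,h_k^\circ\}+D_k/8\le H+C\bar t^{\,2}.
$$

For $e=\operatorname{Exc}(u;R+h)$, this gives two bounds, the second by Lemma 11:

$$
e\le H-V(R+h)+C\bar t^{\,2},\qquad\tfrac89e\le H-V(R+h^\circ)+C\bar t^{\,2}.
$$

Adding them yields $e\le\frac9{17}(J_t(f_i)+\omega)+C\bar t^{\,2}$. Since $h$ was arbitrary, Proposition 2 shows that $\nu$ satisfies the same bound. Substituting in (15),

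$$
J_t(f_{i+1})\le\tfrac{234}{272}J_t(f_i)+\tfrac{81}{272}\omega+C\bar t^{\,2}\le\tfrac78J_t(f_i)+\tfrac38\omega+C\bar t^{\,2}.
$$

By (12), $J_t(f_0)\le L$. Iterating proves the proposition. ∎

### A.4 Proof of Theorem 4

We begin by describing the risks in the neighborhood. For $P'\in\mathcal N_s(P)$,

$$
R_k^{P'}(g)=R_k(g)+\mathbb E_k[\psi_k\ell_{k,g}]+r_k.
$$

Here $r_k=0$ unless the risk is the regret. For the regret, $r_k$ accounts for the change of reference. Since $R_k(g)\ge\|g-g_k\|_k^2$ in that case,

$$
0\le r_k=\sup_g\big\{-R_k(g)-\mathbb E_k[\psi_k\ell_{k,g}]\big\}\le\sup_{d\ge0}\{-d^2+Ls_kd\}\le Cs_k^2.
$$

Moreover, $|\mathbb E_k[\psi_k(\ell_{k,g}-\ell_{k,f})]|\le Ls_k\|g-f\|_k$. Hence, for all $f,g\in\mathcal F$,

$$
\big|R_k^{P'}(g)-R_k(g)-\mathbb E_k[\psi_k\ell_{k,f}]\big|\le\tfrac18\|g-f\|_k^2+C\bar s^{\,2}. \tag{16}
$$

**Upper bound in (i).** Let $f$ minimize $J_s$, and put $\omega=J_s(f)$ and $w=s\sigma(f)$. Since $\mathbb E_k\psi_k=0$, we have $|\mathbb E_k[\psi_k\ell_{k,f}]|\le w_k$. By (16), Lemma 10 and Proposition 2, the constant estimator $f$ has excess risk at most $\frac87\omega+C\bar s^{\,2}$ throughout $\mathcal N_s(P)$.

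**Lower bound in (i).** We keep $f$, $\omega$ and $w$, and proceed in three steps.

*Step 1: the alternatives.* Define

$$
\psi_k:=\frac{s_k\big(\ell_{k,f}-R_k(f)\big)}{\sigma_k(f)+4Ls_k}.
$$

Then $\mathbb E_k\psi_k=0$, $|\psi_k|\le1/2$, $\mathbb E_k\psi_k^2\le s_k^2$, and

$$
w_k-4Ls_k^2\le\mathbb E_k[\psi_k\ell_{k,f}]\le w_k.
$$

Let $P^{(0)}$ have density $1-\psi_l$ with respect to $P_l$ in every environment $l$. For $k\ge1$, obtain $P^{(k)}$ from $P^{(0)}$ by using the density $1+\psi_k$ in environment $k$. All these instances belong to $\mathcal N_s(P)$.

By (16), the profile of $P^{(k)}$ satisfies the assumption of Lemma 10, with $h^{(k)}$ from (11) and $\tau=C\bar s^{\,2}$. By Proposition 2 and its proof, $V(R+h^{(k)})=c_k(w)+w_k$ and $\operatorname{Exc}(f;R+h^{(k)})\le\omega$. Therefore

$$
V\big(R^{P^{(k)}}\big)\le c_k(w)+w_k+\omega/8+C\bar s^{\,2}. \tag{17}
$$

*Step 2: one output is good for all alternatives.* Suppose that $\tilde f$ achieves accuracy $\varepsilon$ in the definition of $M_\alpha$. Let $A_k$ be the event that $\operatorname{Exc}(\tilde f;R^{P^{(k)}})>\varepsilon$. It has probability at most $\alpha$ under $P^{(k)}$.

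Let $Z_k$ be the likelihood ratio of the full sample under $P^{(0)}$ with respect to $P^{(k)}$. Only environment $k$ contributes to it. For $|x|\le1/2$,

$$
\frac{(1-x)^3}{(1+x)^2}=1-5x+\frac{(12+4x)x^2}{(1+x)^2}\le1-5x+40x^2.
$$

Thus $\mathbb E_{P^{(k)}}Z_k^3\le\exp(40m_ks_k^2)=\alpha^{-1/2}$. By Hölder's inequality,

$$
\mathbb P_{P^{(0)}}(A_k)\le\alpha^{-1/6}\alpha^{2/3}=\sqrt\alpha<1/K.
$$

Some outcome therefore lies in none of the $A_k$. The corresponding output $f'\in\mathcal F$ has excess risk at most $\varepsilon$ under each of $P^{(1)},\dots,P^{(K)}$.

*Step 3: comparison with $f$.* Put $D_k=\|f'-f\|_k^2$. Apply (16) in environment $k$ of $P^{(k)}$, and use (17). This gives

$$
R_k(f')\le c_k(w)+\omega/8+\varepsilon+D_k/8+C\bar s^{\,2}.
$$

We also have $R_k(f)\le c_k(w)+\omega$. By (2), the midpoint $u=(f+f')/2$ satisfies

$$
R_k(u)+D_k/8\le c_k(w)+\tfrac9{16}\omega+\tfrac12\varepsilon+C\bar s^{\,2}\qquad\text{for all }k. \tag{18}
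$$

Now (13) and the minimality of $f$ imply

$$
\omega\le J_s(u)\le\tfrac{81}{128}\omega+\tfrac9{16}\varepsilon+C\bar s^{\,2}.
$$

Hence $\varepsilon\ge\frac{47}{72}\omega-C\bar s^{\,2}$, which proves (i).

**Proof of (ii).** Let all widths $w_k$ equal $b:=\kappa\bar s/2$. Let $f$ minimize $\max_k\{R_k(f)-c_k(w)\}$, and now write $\omega$ for this minimum. By (3), $\omega\ge\omega_P(\kappa s/(2L))$.

Define $\psi_k$ as in Step 1 and multiply it by $\kappa/\sigma_k(f)\le1$. Then $\mathbb E_k[\psi_k\ell_{k,f}]$ is within $4L\bar s^{\,2}$ of $2b$. Take $P^{(0)}=P$, and let $P^{(k)}$ change only environment $k$, using the density $1+\psi_k$.

Up to $C\bar s^{\,2}$, the resulting shift vector is $h^{(k)}+b(1,\dots,1)$. A common shift does not affect excess risks. Step 2 remains valid because $(1+x)^{-2}\le1-2x+40x^2$ for $|x|\le1/2$. The same argument therefore gives (18). By the present definition of $\omega$, this implies $\omega\le\frac9{16}\omega+\frac12\varepsilon+C\bar s^{\,2}$, and (ii) follows. ∎

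### A.5 Proof of Theorem 5

Let $f^\circ$ minimize the population criterion $J_{2t}$. For each half-sample and each environment, apply Lemma 12 with three centers: $f^\circ$, $f^*$, and the fit from the other half-sample. The last center is fixed once we condition on that other half. All conclusions hold together with probability at least $1-36Ke^{-\gamma}=1-\alpha$. We work on this event.

**The empirical criteria are small.** Fix a half-sample and a vector $|h|\le t\hat\sigma(f^\circ)$. By (10), each coordinate of $h+\xi(f^\circ)$ is within $C\rho$ of that of some vector $h'$ with $|h'|\le2t\sigma(f^\circ)$. By (9), Lemma 10 applies to the profile $\hat R+h$, with shift $h'$ and center $f^\circ$. It gives

$$
\operatorname{Exc}(f^\circ;\hat R+h)\le\tfrac87\omega_P(2t)+C\rho.
$$

Maximizing over $h$ bounds $\hat J^{(j)}(f^\circ)$ by the same quantity. We now apply Proposition 3 to the empirical instance. Since $(7/8)^{8\log n}\le1/n\le\rho$,

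$$
\hat J^{(j)}(\hat f^{(j)})\le\tfrac{24}7\omega_P(2t)+C\rho.
$$

This proves the second inequality of the theorem.

**The empirical criteria control the excess risk.** Let hats refer to the first half-sample. Write $f=\hat f^{(1)}$ and $w=t\hat\sigma(f)$, and put

$$
D_k=\|f-\hat f^{(2)}\|_k^2,\qquad D_k^*=\|f-f^*\|_k^2.
$$

For $g\in\{\hat f^{(2)},f^*\}$, the bounds (10), the empirical version of (3), and (9) give

$$
|\xi_k(g)|\le w_k+Lt_k\|f-g\|_{k,n}+C\rho\le w_k+\tfrac18\|f-g\|_k^2+C\rho. \tag{19}
$$

Let $h_k$ be the projection of $\xi_k(f)$ onto $[-w_k,w_k]$. Using (9) and (19) with center $\hat f^{(2)}$,

$$
|h_k-\xi_k(f)|=\big(|\xi_k(f)|-w_k\big)_+\le D_k/4+C\rho. \tag{20}
$$

Using them with center $f^*$,

$$
\xi_k(f^*)\le\min\{\xi_k(f),w_k\}+D_k^*/8+C\rho\le h_k+D_k^*/8+C\rho. \tag{21}
$$

Put $H=\max_k\{\hat R_k(f)-h_k\}$ and $u=(f+f^*)/2$. By the empirical version of (2), and by (21),

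$$
\hat R_k(u)-h_k\le\tfrac12(H+V)+\tfrac1{16}D_k^*-\tfrac14\|f-f^*\|_{k,n}^2+C\rho.
$$

By (9), $\|f-f^*\|_{k,n}^2\ge\frac78D_k^*-C\rho$. Hence $V(\hat R-h)\le(H+V)/2+C\rho$. Since $|h|\le w$, Proposition 2 yields

$$
\hat J^{(1)}(f)\ge H-V(\hat R-h)\ge\tfrac12(H-V)-C\rho.
$$

Combining this with (20), we obtain for every $k$

$$
R_k(\hat f^{(1)})\le H+h_k-\xi_k(f)\le V+2\hat J^{(1)}(\hat f^{(1)})+D_k/4+C\rho.
$$

The corresponding inequality holds for the second fit, with the same $D_k$. By (2),

$$
R_k(\hat f)\le\tfrac12R_k(\hat f^{(1)})+\tfrac12R_k(\hat f^{(2)})-D_k/4.
$$

The terms in $D_k$ cancel, which proves the first inequality of the theorem. ∎

### A.6 Proof of Theorem 7

For fixed widths, let $\Omega(w):=\min_f\max_k\{R_k(f)-c_k(w)\}$. The minimax theorem gives

$$
V-c_k(w)=\min_{q\in\Delta_K}\Big\{V-G(q)+\sum_{l\ne k}q_l(w_k+w_l)\Big\}, \tag{22}
$$

$$
\Omega(w)=\max_{q\in\Delta_K}\Big\{G(q)-V+\sum_kq_k\big(V-c_k(w)\big)\Big\}. \tag{23}
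$$

**Proof of (i).** Suppose that $w/\tau\to z\in[0,\infty)^K$. The function $V-G$ is continuous and nonnegative, and it vanishes exactly on $\mathcal Q$. So all limit points of the optimizers in (22) and (23) lie in $\mathcal Q$. Dividing first (22) and then (23) by $\tau$ shows that

$$
\Omega(w)/\tau\to\Lambda(z).
$$

The function $\Lambda$ is continuous and depends only on the coordinates in $S$.

For $q\in\mathcal Q$, the predictor $f^*$ minimizes $\sum_kq_kR_k$, with value $V$. By (2),

$$
\sum_kq_k\|f-f^*\|_k^2\le\operatorname{Exc}(f;R).
$$

By (3), $\operatorname{Exc}(f;R)\to0$ therefore implies $\sigma_k(f)\to\sigma_k(f^*)$ for all $k\in S$.

Let $f_\tau$ minimize $J_t$. Its excess risk tends to zero, and $\omega_P(t)\ge\Omega(t\sigma(f_\tau))$. Passing to subsequences along which the coordinates outside $S$ also converge gives $\liminf\omega_P(t)/\tau\ge\Lambda(v)$.

Conversely, fix $\eta>0$. Put $z_k=v_k+\eta$ for $k\in S$, and $z_k=a_kL+\eta$ otherwise. Let $g_\tau$ attain $\Omega(\tau z)$. Its excess risk tends to zero, so eventually $t\sigma(g_\tau)\le\tau z$. Then $\omega_P(t)\le\Omega(\tau z)$. Letting $\tau\to0$ and then $\eta\to0$ proves the limit. The formula for $\mathcal Q=\{q\}$ follows by expanding the double sum.

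**Proof of (ii).** The value $\Lambda(v)$ is zero exactly when the inner minimum is zero for every $k\in S$. Since $v_k>0$, that minimum is zero exactly when $\mathcal Q$ contains the $k$-th unit vector, that is, when $\min_gR_k(g)=V$. For $k\in S$ we have $R_k(f^*)=V$, which proves the equivalence.

**Proof of (iii).** Let $\nabla_k$ be the gradient of $R_k$ at $f^*$ with respect to the leaf values. Changing the leaf values by $z$ increases $R_k$ by at most $\nabla_k^\top z+\|z\|_2^2$. Choose $b\in(0,1/2]$ so small that $z=-b\sum_kq_k\nabla_k$ is feasible for every $q\in\Delta_K$. Then

$$
V-G(q)\ge\sum_kq_k\big(V-R_k(f^*)\big)+\frac b2\Big\|\sum_kq_k\nabla_k\Big\|_2^2.
$$

The indices in $S$ contribute nothing to either sum. The right-hand side is positive for every $q$ supported outside $S$, since otherwise that $q$ would belong to $\mathcal Q$. By compactness and scaling, it is at least $cx^2$ for some $c>0$, where $x=\sum_{k\notin S}q_k$.

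Let all widths equal $L\bar t$. By (12), $c_k(w)=V$ for $k\in S$, and $c_k(w)\ge V-2L\bar t$ for all $k$. Thus (3) and (23) give

$$
\omega_P(t)\le\max_{x\ge0}\{-cx^2+2L\bar tx\}=O(\tau^2).\qquad∎
$$

### A.7 Proof of Proposition 8

The upper bound follows from Proposition 2 and (3). For the lower bound, write $r^2=V^{\rm Reg}$ and assume that $r>0$. With $\nu$ the common noise variance, we have $R_k(f)=\nu+\|f-g_k\|^2$ in a common norm. Therefore $V=\nu+r^2$ and $\|g_k-g_l\|\le2r$.

Put $\lambda=\min\{1,\kappa\bar t/(2r^2)\}$ and $g=(1-\lambda)f^*+\lambda g_k$. By convexity,

$$
R_k(g)\le V-\lambda r^2,\qquad R_l(g)-2\kappa\bar t\le V+3\lambda r^2-2\kappa\bar t\le V-\lambda r^2.
$$

Hence $c_k(t\sigma(f))\le V-\lambda r^2$ for all $k$ and $f$. Since $\max_kR_k(f)\ge V$, we obtain $J_t(f)\ge\lambda r^2$. ∎

### A.8 Proof of Proposition 9

Call the environment with random response the first one. For the constant predictor $\theta$,

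$$
R_1(\theta)=\tfrac14+\theta^2,\qquad R_2(\theta)=\tfrac14-\theta+\theta^2,\qquad V=\tfrac14.
$$

**Proof of (i).** Choose the labeling in which this environment receives the larger adjustment. Let $\hat\mu$ and $\hat\nu$ be its first and second sample moments. Suppose that

$$
\hat\mu\le-c/\sqrt N,\qquad\hat R_1(\hat\mu)-\hat R_2(\hat\mu)=\hat\nu-\tfrac14+\hat\mu-2\hat\mu^2>0.
$$

Since $\hat\mu$ uniquely minimizes $\hat R_1$, it then uniquely minimizes the adjusted maximum. Its excess risk is at least $R_2(\hat\mu)-V\ge c/\sqrt N$.

By the central limit theorem, $\sqrt N(\hat\mu,\hat\nu-1/4)$ converges in law to $(Z_1/2,\sqrt3Z_2/4)$, where $Z_1$ and $Z_2$ are independent standard normal variables. As $c\downarrow0$, the limiting probability of the displayed event tends to

$$
\mathbb P\big(Z_1<0,\ \sqrt3Z_2+2Z_1>0\big)=\frac{\arctan(\sqrt3/2)}{2\pi}>0.11.
$$

A sufficiently small $c$ proves (i).

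**Proof of (ii).** For large $N$, the value $\theta=2L\bar t$ lies in $[-1,1]$. By (12), widths of at most $L\bar t$ give $c_1=1/4$ and $c_2\ge1/4-2L\bar t$. Hence $\omega_P(t)\le\theta^2$. The same argument with $2t$ gives $\omega_P(2t)\le C/N$. For constant predictors we may take $\delta_k^2=2/N$, so Theorem 5 proves (ii). ∎
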